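# Fitting Fourier Basis Densities with Three Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier Basis Density Model (FBM) writes a band-limited density as the squared modulus of a polynomial, that is, as a sum of two real squares. It is fitted by gradient methods on a non-convex loss. Such methods reach only approximate second-order stationary points, while existing guarantees for sums of a few squares concern exact ones. Here, we show that approximate stationarity controls the fitting error with three squares, and fails to do so with two. For two squares and $N$ frequencies, we construct a point that is second-order stationary to within $O(2^{-N})$, although its Kullback–Leibler (KL) divergence from the target is at least an absolute constant. For three squares and the same targets, every point that is stationary to within $\eta$ has divergence $O(\eta^{1/16}\log(2N/\eta))$. Consequently, perturbed gradient descent on a slightly smoothed likelihood with three squares solves the maximum likelihood problem to accuracy $\varepsilon$ in polynomial time, for every data set. We give a similar bound for general convex losses at densities bounded away from zero, and show that this condition cannot be dropped.

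## I. Introduction

A density model is useful in practice if it can be evaluated, sampled and fitted. The FBM [1] represents a density on the circle by a Fourier series with $N$ frequencies, which makes evaluation simple. De la Fuente, Singh and Ballé [2] supplied a sampler with error bounds. Fitting relies on first-order optimization, for which [2] gives no guarantee. To keep the density non-negative, its coefficients are parameterized as an autocorrelation, and this makes the loss non-convex.

The usual way to justify gradient methods on such a loss is to show that every point with zero gradient and positive semidefinite Hessian is a global minimum. Legat, Yuan and Parrilo [3] proved this for least-squares fitting of a univariate polynomial by $r\ge2$ squares. A running time bound needs more. In polynomial time, standard algorithms are only guaranteed to find a point with
$$\|\nabla F(w)\|\le\eta,\qquad \nabla^2F(w)\succeq-\eta I, \tag{1}$$
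where $\eta$ is inverse polynomial [4]. We call such a point *$\eta$-stationary*. The question is whether it must be nearly optimal.

The answer depends on the number of squares. Suppose the target $p_*$ is itself an FBM density with values in $[1/3,2]$, and the loss is the negative log-likelihood.

- For $r=2$, which is the parameterization of [1], [2], some $O(2^{-N})$-stationary points have $D_{KL}(p_*\|p)\ge c>0$.
- For $r=3$, every $\eta$-stationary point has $D_{KL}(p_*\|p)\le C\eta^{1/16}\log(2N/\eta)$.

The third square adds $N+1$ real parameters. It does not change the set of densities, so evaluation and sampling proceed as before. To our knowledge, the resulting algorithm is the first local search method with a constant number of squares that provably fits this model in polynomial time, on worst-case data and without a special initialization.

We discuss earlier work in Section II and set up the model in Section III. Section IV contains the guarantees and Section V the counterexamples. Section VI concludes. All proofs are in the appendices.

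## II. Related work

Writing a polynomial as a sum of $r$ squares is an instance of the Burer–Monteiro factorization of a semidefinite program [5].

**Exact stationary points.** The closest result is [3], described above. Its proof uses the greatest common divisor of the squared polynomials, which is discontinuous in their coefficients. Blekherman *et al.* [6] study spurious local minima for sums of squares on other varieties. Theorems 3 and 4 show that the theorem of [3] has no unconditional analogue with polynomial bounds. Theorem 2 gives conditions under which it has one.

**Approximate stationary points.** Polynomial bounds for general semidefinite programs are known when the instance is randomly perturbed and the rank is at least of the order of the square root of the number of constraints [7], [8]. Here that means about $\sqrt N$ squares. For MaxCut-type programs of fixed rank $r$, the relative error is $O(1/r)$ [9]. That bound does not vanish with $\eta$.

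**Convex and minimum-phase methods.** Maximum likelihood is convex in the Fourier coefficients, so a constrained convex solver can also be used. Wilson's method [10] computes a spectral factor while keeping all its roots on one side of the circle. Our subject is unconstrained descent on the parameters, which is how the FBM is used in deep learning.

Our proof is inspired by Joris's theorem [11], which says that a function is smooth if its square and cube are. Thilliez [12] proved an extension by holomorphic approximation, and Proposition 2 is an $L^1$ inequality of the same kind. We prove it with a plurisubharmonic auxiliary function, a technique used for example in [13]. The two-square counterexample is related to the fact that a product $B_1B_2$ of Blaschke products need not lie in the ideal generated by $B_1^2$ and $B_2^2$, or even in its closure [14].

## III. Fourier Basis Density Model with $r$ squares

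We use the angle $\theta=\pi x$ and put $z=e^{i\theta}$. Densities and $L^p$ norms refer to the uniform probability measure $m$ on the circle, and $\|\cdot\|$ is the $L^2$ norm. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. For a measure, it denotes the variation measure. Unless stated otherwise, constants in $\lesssim$ depend only on $r$. Throughout, $N\ge1$ and $0<\eta\le1$.

Let $\mathcal T_N$ be the real trigonometric polynomials of degree at most $N$. Let $\mathcal R_N$ be the real-valued functions in the span of $e^{i(k-N/2)\theta}$, $0\le k\le N$. For $w\in\mathcal R_N^r$, define
$$p=w_1^2+\dots+w_r^2\in\mathcal T_N,\qquad c_0=\int p\,dm=\|w\|^2 .$$
The model density is $p/c_0$, and $\|p\|_\infty\le(N+1)c_0$ by Cauchy–Schwarz. The FBM with parameters $a\in\mathbb C^{N+1}$ is the case $r=2$, through the isometry
$$w_1+iw_2=e^{iN\theta/2}\sum_{k=0}^N a_ke^{-ik\theta}.$$
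By the Fejér–Riesz theorem, every $r\ge2$ gives the same family, namely all densities in $\mathcal T_N$. We call these *FBM densities*.

Consider a loss $F(w)=g(p)$, where $g$ is convex and twice continuously differentiable near $p$. Write $L=\nabla g(p)$, a linear functional on $\mathcal T_N$. Then
$$\nabla F[v]=2L(w\cdot v),\qquad \nabla^2F[v,v]=2L(|v|^2)+4\nabla^2g[w\cdot v,w\cdot v]. \tag{2}$$
Convexity gives $g(p)-g(q)\le L(p-q)$, so our task is to bound $L$. We describe the curvature of $g$ by a positive measure $\rho$ such that
$$\nabla^2g(p)[h,h]\le\int h^2\,d\rho\qquad(h\in\mathcal T_N). \tag{3}$$

For a data distribution $\nu$, the negative log-likelihood is
$$\mathcal L(w)=-\int\log(p/c_0)\,d\nu .$$
It is scale invariant, so we examine it at $\|w\|=1$. It is smooth wherever $p>0$. We also use
$$F_s(w)=c_0-\int\log(p+s)\,d\nu,\qquad s\ge0, \tag{4}$$
which is a convex function of $p$. Since $F_0=\mathcal L+c_0-\log c_0$, at a unit vector $w$ we have
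$$\nabla F_0=\nabla\mathcal L,\qquad \nabla^2F_0[v,v]=\nabla^2\mathcal L[v,v]+4\langle w,v\rangle^2 . \tag{5}$$

## IV. Fitting with three squares

We bound $L$ in three steps. Let $\mathcal S_N$ be the symmetric $r\times r$ matrices with entries in $\mathcal T_N$. Let $\Pi=ww^\top/p$ be the projection onto $w(\theta)$. Where $w(\theta)=0$, let $\Pi$ be any fixed orthogonal projection of rank one.

### A. Step 1: the Hessian as a matrix measure

The first step represents $L$ by a matrix measure that is nearly a scalar multiple of $\Pi$.

**Proposition 1.** *Let $w$ be $\eta$-stationary for $F$, and assume (3). There is a positive semidefinite matrix measure $W$ such that $\Xi=W-2ww^\top\rho-\frac\eta2Im$ satisfies*
$$L(\operatorname{tr}Q)=\int\operatorname{tr}(Q\,d\Xi)\qquad(Q\in\mathcal S_N). \tag{6}$$
*Moreover, with $\tau=\operatorname{tr}W$,*
$$\int p\,d|\Xi-\Pi\,\Xi\,\Pi|\lesssim\Big(\eta(1+c_0)\int p\,d\tau\Big)^{1/2}+\eta c_0 . \tag{7}$$

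See Appendix A. By (6), the traceless part of $\Xi$ has no frequencies in $[-N,N]$. We use this gap to construct polynomials in $z$ that approximate the square and the cube of a function whose mean determines $L(h)$.

### B. Step 2: recovering a mean from a square and a cube

**Proposition 2.** *Let $u_2,u_3$ be polynomials in $z$ that vanish at $0$. Let $\Phi$ and $e\ge0$ be bounded measurable functions on the circle, and put $R=|\Phi|+e$. Suppose that, on the circle,*
$$|u_2-\Phi^2|\le e^2,\qquad |u_3-\Phi^3|\le R\,e^2 .$$
*Then, with an absolute constant $C$,*
$$\Big|\int\Phi\,dm\Big|\le C\,\|R\|_1^{3/4}\|e\|_1^{1/4}.$$

See Appendix B. The bound does not depend on the degrees. The square alone would not be enough: $\Phi=z\sqrt{1+1/(4z)}$ has square $z^2+z/4$ and mean $1/8$.

### C. Step 3: bounding the gradient

The traceless matrix $\Pi_0=\Pi-I/r$ satisfies
$$\operatorname{tr}\Pi_0^2=\frac{r-1}{r},\qquad \operatorname{tr}\Pi_0^3=\frac{(r-1)(r-2)}{r^2}. \tag{8}$$
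The second trace is non-zero for $r\ge3$. This is what makes the cube available.

**Proposition 3.** *Let $r\ge3$, and let $\Xi$ be a real symmetric matrix measure satisfying (6). Let $M,\epsilon,\delta>0$ and $\kappa\ge0$. Suppose that $|\Xi|$ has mass at most $M$, that every translate of $\{p<\delta\}$ has $|\Xi|$-measure at most $M\kappa$, and that*
$$\int p\,d|\Xi-\Pi\,\Xi\,\Pi|\le M\epsilon .$$
*Then, for all $h\in\mathcal T_N$,*
$$|L(h)|\lesssim M\|h\|_\infty\,(\kappa+\epsilon/\delta)^{1/4}\log\big(2N(1+\|p\|_\infty/\epsilon)\big).$$

See Appendix C.

### D. Bounds for the fitting error

**Theorem 1.** *Let $r\ge3$, and let $\nu$ be a probability measure with $\nu\ge\gamma m$ for some $\gamma>0$. Let $w$ be a unit vector with $p>0$ that is $\eta$-stationary for $\mathcal L$. Then every FBM density $q$ satisfies*
$$\int\log\frac qp\,d\nu\;\lesssim\;\|q\|_\infty\,\gamma^{-1/4}\,\eta^{1/16}\log\frac{2N}{\eta}.$$

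If $\nu$ has an FBM density $p_*$, the choice $q=p_*$ bounds $D_{KL}(p_*\|p)$. In general $\|q\|_\infty\le N+1$, so the theorem bounds the gap to the global optimum. No quantitative lower bound on $p$ is assumed. For other losses, we make that assumption explicitly.

**Theorem 2.** *Let $r\ge3$, and let $w$ be $\eta$-stationary for $F=g(p)$. Suppose that, for some $B\ge1$, we have $1/B\le p\le B$ and $L(1)\le B$, and that (3) holds with $\rho$ of mass at most $B$. Then every $q\in\mathcal T_N$ in the domain of $g$ satisfies*
$$g(p)-g(q)\;\lesssim\;B^{9/4}\,\|p-q\|_\infty\,\eta^{1/8}\log\frac{2NB}{\eta}.$$

Both theorems are proved in Appendix D.

### E. Computational complexity

An empirical distribution does not satisfy $\nu\ge\gamma m$. We therefore mix in a small multiple of $m_K$, the uniform distribution on $K$ equally spaced points.

**Algorithm 1.** *Input:* the empirical distribution $\nu_0$ of $S$ data points, an accuracy $\varepsilon\in(0,1)$, and a starting point $w^0\in\mathcal R_N^3$.

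1. With a small absolute constant $c$, set $\gamma=c\varepsilon^2$, $\eta=(c\varepsilon/N)^{32}$, $s=\gamma\eta^{1/4}$ and $K=\lceil N^{3/2}/(c\sqrt s)\rceil$.
2. Form $F_s$ with $\nu=(1-2\gamma)\nu_0+2\gamma m_K$.
3. Run perturbed gradient descent [4] on $F_s$ from $w^0$. Keep the iterate with the smallest loss.
4. Return the FBM density $\hat p=(p+s)/(c_0+s)$.

**Corollary 1.** *With probability at least $1-\zeta$, after a number of steps polynomial in $N$, $1/\varepsilon$, $\|w^0\|$ and $\log(1/\zeta)$, the average log-likelihood of $\hat p$ is within $\varepsilon$ of the maximum over all FBM densities. Each step costs $O((S+K)N)$ real arithmetic operations.*

See Appendix E. The degree of the polynomial is large, and we have not tried to reduce it.

## V. Counterexamples

### A. Two squares

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For $r=2$ and every sufficiently large even $N$, there are an FBM density $p_*$ and a unit vector $w$, with $p$ and $p_*$ taking values in $[1/3,2]$, such that for $\nu=p_*m$:*

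1. *The point $w$ is $C2^{-N}$-stationary for $\mathcal L$, and $D_{KL}(p_*\|p)\ge2c$.*
2. *Let $2^{-N/2}\le\delta\le c/\sqrt N$. Gradient descent on $\mathcal L$ with step size $\alpha\le c$, started anywhere within distance $\delta$ of $w$, has KL divergence at least $c$ for the first $c/(\alpha\delta\sqrt N)$ steps.*

See Appendix F. The parameters are the Taylor coefficients of $\sqrt{1+z/4}$, starting at the middle of the parameter vector. For comparison, a typical perturbation of size $\delta$ leaves a saddle with fixed negative curvature in $O(\log(1/\delta))$ steps. The construction also works for least squares, so Theorem 2 fails for $r=2$ as well.

### B. Densities without a lower bound

**Theorem 4.** *Fix $N\ge r\ge2$. There is $c(N,r)>0$ such that, for all sufficiently small $\eta$, some positive $p_*\in\mathcal T_N$ gives a loss $F(w)=\frac12\|p-p_*\|^2$ with an $\eta$-stationary point satisfying*
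$$F(w)-\min F\ge c(N,r)\,\eta^{(4r-4)/(N+2r-2)} .$$
*Both $w$ and $p_*$ stay bounded as $\eta\to0$.*

See Appendix G. Thus, without the lower bound on $p$, Theorem 2 fails for every exponent independent of $N$, even with $r=o(N)$ squares.

## VI. Conclusion

Two squares suffice to represent every band-limited density. Three are necessary and sufficient for polynomially accurate second-order stationarity to imply a good fit, when the data density is bounded below. Smoothing the likelihood then gives a polynomial-time gradient method for arbitrary data.

Theorem 3 gives an exponential delay only from an exponentially small neighborhood. It does not decide whether two squares can be trained in polynomial time from a random start or with inverse-polynomial noise. That question remains open, as do the best exponents in Theorems 1 and 2.

## References

[1] A. De la Fuente, S. Singh and J. Ballé, "Fourier basis density model," *Picture Coding Symposium*, 2024.

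[2] A. De la Fuente, S. Singh and J. Ballé, "Discretized approximate ancestral sampling," arXiv:2505.06098, 2025.

[3] B. Legat, C. Yuan and P. A. Parrilo, "Low-rank univariate sum of squares has no spurious local minima," *SIAM J. Optim.*, vol. 33, 2023.

[4] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade and M. I. Jordan, "On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points," *J. ACM*, vol. 68, 2021.

[5] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[6] G. Blekherman, R. Sinn, M. Velasco and S. Zhang, "Spurious local minima in nonconvex sum-of-squares optimization," preprint, 2024.

[7] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli, "Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form," *COLT*, 2018.

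[8] D. Cifuentes and A. Moitra, "Polynomial time guarantees for the Burer–Monteiro method," *NeurIPS*, 2022.

[9] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.

[10] G. Wilson, "Factorization of the covariance generating function of a pure moving average process," *SIAM J. Numer. Anal.*, vol. 6, 1969.

[11] H. Joris, "Une $C^\infty$-application non-immersive qui possède la propriété universelle des immersions," *Arch. Math.*, vol. 39, 1982.

[12] V. Thilliez, "Functions with ultradifferentiable powers," *Results Math.*, vol. 75, 2020.

[13] B. Hollenbeck and I. E. Verbitsky, "Best constants for the Riesz projection," *J. Funct. Anal.*, vol. 175, 2000.

[14] J. Bourgain, "On finitely generated closed ideals in $H^\infty(D)$," *Ann. Inst. Fourier*, vol. 35, 1985.

[15] M. Rosenblum, "Vectorial Toeplitz operators and the Fejér–Riesz theorem," *J. Math. Anal. Appl.*, vol. 23, 1968.

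## Appendix A. Proof of Proposition 1

On $\mathcal S_N$, define
$$\Lambda(Q)=L(\operatorname{tr}Q)+2\int w^\top Qw\,d\rho+\frac\eta2\int\operatorname{tr}Q\,dm .$$
By (1)–(3), $\Lambda(vv^\top)\ge0$ for all $v\in\mathcal R_N^r$.

The matrix Fejér–Riesz theorem [15] states that a positive semidefinite matrix trigonometric polynomial $Q$ of degree at most $N$ equals $GG^*$, where $G$ is a matrix polynomial in $z$ of degree at most $N$. Write $e^{-iN\theta/2}G=G_1+iG_2$, with entries of $G_1,G_2$ in $\mathcal R_N$. If $Q$ is real, then $Q=G_1G_1^\top+G_2G_2^\top$. Hence $\Lambda(Q)\ge0$ whenever $Q\succeq0$ on the circle.

The space $\mathcal S_N$ contains $I$. By the M. Riesz extension theorem, $\Lambda$ extends to a positive functional on all continuous symmetric matrix functions. Let $W$ be its representing measure. This gives (6).

Write $dW=X\,d\tau$, where $X\succeq0$ and $\operatorname{tr}X=1$. Put $t=\operatorname{tr}((I-\Pi)X)$. Since $X^2\preceq X$, we have $|(I-\Pi)X|^2\le t$, and so $|X-\Pi X\Pi|\le2\sqrt t$. Also, $2L(p)=\nabla F[w]\le\eta\sqrt{c_0}$. Therefore
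$$\int pt\,d\tau=\Lambda(pI-ww^\top)=(r-1)\Big(L(p)+\frac{\eta c_0}2\Big)\lesssim\eta(1+c_0).$$
Cauchy–Schwarz now bounds the contribution of $W$ to (7). The term $ww^\top\rho$ contributes nothing, and $\frac\eta2Im$ contributes $O(\eta c_0)$. ∎

## Appendix B. Proof of Proposition 2

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $(a,b)\in\mathbb C^2$, put $D=b^2-a^3$ and
$$\Psi(a,b)=\chi\Big(\frac{|D|}{|a|^3}\Big)\frac ba,\qquad U(a,b)=|D|^{1/8}\big(|a|^6+|b|^4\big)^{1/48},$$
with $\Psi(0,b)=0$. Both functions are continuous, and $|\Psi|\le2|a|^{1/2}$. Both are multiplied by $t$ under the scaling $(a,b)\mapsto(t^2a,t^3b)$, $t>0$.

We claim that, for some absolute $C_0$ and every $\omega$ with $|\omega|=1$,
$$C_0U+\Re(\omega\Psi)\quad\text{is plurisubharmonic on }\mathbb C^2. \tag{9}$$
The function $U$ is plurisubharmonic because $\log U$ is. The function $\Psi$ is holomorphic away from the origin and the set
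$$\Gamma=\{a\ne0,\ 1/4\le|D|/|a|^3\le1/2\}.$$

Near $\Gamma$, none of $a,b,D$ vanishes. There $U$ and $\Psi$ are smooth, $(X,Y)=(a^3,b^2)$ are local coordinates, and
$$\log U=\tfrac18\log|Y-X|+\tfrac1{48}\log(|X|^2+|Y|^2).$$
The Levi form of $U$ in a direction $\xi$ is
$$U\big(|\partial\log U(\xi)|^2+\partial\bar\partial\log U(\xi,\bar\xi)\big).$$
The second term is non-negative and vanishes only when $\xi$ is a multiple of $(X,Y)$. For $\xi=(X,Y)$, we have $\partial\log U(\xi)=1/12$. So the Levi form is positive definite on $\Gamma$.

The set $\Gamma\cap\{|a|=1\}$ is compact. A large $C_0$ therefore makes the Levi form in (9) positive on this set, uniformly in $\omega$. Scaling extends this to all of $\Gamma$. Thus (9) holds away from the origin. An isolated point is removable for a continuous plurisubharmonic function, which proves the claim.

Composing (9) with $(u_2(z),u_3(z))$ gives a continuous subharmonic function that vanishes at $z=0$. Its mean on the circle is non-negative. Choosing $\omega$ suitably yields
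$$\Big|\int\Psi(u_2,u_3)\,dm\Big|\le C_0\int U(u_2,u_3)\,dm. \tag{10}$$

On the circle, the hypotheses give $|u_2|\le R^2$, $|u_3|\le2R^3$ and $|u_3^2-u_2^3|\le6R^4e^2$. Hence $U(u_2,u_3)\le CR^{3/4}e^{1/4}$.

If $e<|\Phi|/10$, the cutoff equals $1$ and $|u_3/u_2-\Phi|\le e$. Otherwise $|\Psi-\Phi|\le3R\le33e$. Since $e\le R^{3/4}e^{1/4}$, inequality (10) gives
$$\Big|\int\Phi\,dm\Big|\le C\int R^{3/4}e^{1/4}\,dm .$$
Hölder's inequality completes the proof. ∎

## Appendix C. Proof of Proposition 3

Put $n=N+\lceil(N\|p\|_\infty/\epsilon)^2\rceil$ and $\ell=\log(2n)$. A subscript $0$ denotes the traceless part of a matrix. We use two standard facts.

- On trigonometric polynomials of degree at most $3n$, the projection onto positive frequencies has $L^1$ norm $O(\ell)$. It is convolution with a modulated Dirichlet kernel.
- The de la Vallée Poussin kernel $\mathcal K$ has degree less than $2n$, and its Fourier coefficients equal $1$ on $[-n,n]$. It satisfies $\|\mathcal K\|_1\le3$ and $\int|t|\,|\mathcal K(t)|\,dm(t)=O(n^{-1/2})$, where $|t|\le\pi$.

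*Smoothing.* Let $\Sigma=\mathcal K*\Xi$. Then (6) also holds with $\Sigma\,dm$ in place of $d\Xi$. Write
$$\Sigma=\sigma\Pi+E,\qquad \sigma=\operatorname{tr}(\Pi\Sigma).$$
Consider the linear map $\mathcal A_\theta(X)=p(X-\Pi X\Pi)$. As a function of $w$, it is even, homogeneous of degree two, and smooth away from zero. By Bernstein's inequality, its Lipschitz constant in $\theta$ is $\lesssim N\|p\|_\infty$. Now
$$p(\theta)E(\theta)=\int\mathcal K(\theta-t)\,\mathcal A_\theta\big(d\Xi(t)\big).$$
Replacing $\mathcal A_\theta$ by $\mathcal A_t$ and estimating the difference gives
$$\|pE\|_1\lesssim M\epsilon+MN\|p\|_\infty n^{-1/2}\lesssim M\epsilon. \tag{11}$$
The hypothesis on translates gives $\int_{\{p<\delta\}}|\Sigma|\,dm\le3M\kappa$. Also $\|\Sigma\|_1\le3M$. Consequently,
$$\|E\|_1\lesssim M\min\{1,\kappa+\epsilon/\delta\}. \tag{12}$$

*Separating the frequencies.* Taking $Q$ traceless in (6) shows that $\Sigma_0$ has no frequencies in $[-N,N]$. Thus $\Sigma_0=H+\bar H$, where $H$ is symmetric, traceless, and has frequencies in $[N+1,2n]$. It is the convolution of $\Xi_0$ with the positive-frequency part of $\mathcal K$. Hence
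$$\|H\|_1\lesssim\ell M,\qquad \int_{\{p<\delta\}}|H|\,dm\lesssim\ell M\kappa. \tag{13}$$

The real matrix $P=p\Pi_0=ww^\top-pI/r$ has degree at most $N$. Therefore
$$Y=H\otimes P-P\otimes H$$
has only positive frequencies. Since $\Sigma_0=\sigma\Pi_0+E_0$,
$$Y+\bar Y=E_0\otimes P-P\otimes E_0 .$$
Projecting onto positive frequencies and using (11), we get $\|Y\|_1\lesssim\ell M\epsilon$.

At each point of the circle, decompose $H=\varphi\Pi_0+H^\perp$ with $\operatorname{tr}(\Pi_0H^\perp)=0$. Then $|Y|=\sqrt2\,p\,|\Pi_0|\,|H^\perp|$. Using this on $\{p\ge\delta\}$, and (13) on the complement, gives
$$\|H^\perp\|_1\lesssim\ell M(\kappa+\epsilon/\delta). \tag{14}$$

Both $\operatorname{tr}\Sigma$ and $2\Re\varphi$ equal $\sigma+O(|E|)$. Taking $Q=hI$ in (6) therefore yields
$$rL(h)=2\Re\int h\varphi\,dm+O(\|h\|_\infty\|E\|_1). \tag{15}$$

*The square and the cube.* Since $h$ has degree at most $N$, the matrix $hH$ is a polynomial in $z$ that vanishes at $0$. By (8), we may define
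$$u_2=\frac{\operatorname{tr}\big((hH)^2\big)}{\operatorname{tr}\Pi_0^2},\qquad u_3=\frac{\operatorname{tr}\big((hH)^3\big)}{\operatorname{tr}\Pi_0^3}.$$
These are also polynomials that vanish at $0$.

Put $\Phi=h\varphi$ and expand $hH=\Phi\Pi_0+hH^\perp$. The matrix $H^\perp$ is orthogonal to $I$ and to $\Pi_0$, and $\Pi_0^2$ is a linear combination of these. So the terms linear in $H^\perp$ vanish in both traces. The hypotheses of Proposition 2 thus hold with $e=C_r|hH^\perp|$ for a suitable constant $C_r$, and $R\lesssim|hH|$. By (13) and (14),
$$\Big|\int h\varphi\,dm\Big|\lesssim\ell M\|h\|_\infty(\kappa+\epsilon/\delta)^{1/4}.$$
Combining this with (12) and (15) proves the proposition. ∎

## Appendix D. Proofs of Theorems 1 and 2

### A. Theorem 1

We prove a version that also covers $s>0$. Put $\delta=\gamma\eta^{1/4}\le1$ and let $0\le s\le\delta$. Let $w$ be $\eta$-stationary for $F_s$, with $p>0$ if $s=0$. We claim that
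$$|L(h)|\lesssim\|h\|_\infty\,\gamma^{-1/4}\eta^{1/16}\log(2N/\eta)\qquad(h\in\mathcal T_N). \tag{16}$$

Put $\mu=\nu/(p+s)$. Then $L(h)=\int h\,dm-\int h\,d\mu$, and (3) holds with $\rho=\nu/(p+s)^2$. Note that $p\rho\le\mu$. Also,
$$2c_0-2\le\nabla F_s[w]\le\eta\sqrt{c_0},$$
so $c_0\le2$.

*Local mass bounds.* Apply Proposition 1. For a non-negative $k\in\mathcal T_N$, taking $Q=kI$ gives
$$\int k\,d\tau\le r\Big(1+\frac\eta2\Big)\int k\,dm-(r-2)\int k\,d\mu .$$
Since $r\ge3$, it follows that
$$\int k\,d(\tau+\mu)\le2r\int k\,dm. \tag{17}$$
We have $|\Xi|\lesssim\tau+\mu+m$. The choice $k=1$ shows that $|\Xi|$ has mass $O(1)$. The choice $k=p$ shows that the right side of (7) is $O(\sqrt\eta)$. The Fejér kernel has mean $1$ and is $\gtrsim N$ on an arc of length $1/N$. Using its translates in (17) gives
$$\mu(J)+|\Xi|(J)\lesssim1/N\quad\text{for every arc $J$ of length }2\pi/N. \tag{18}$$

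*The set where $p$ is small.* Divide the circle into $N$ equal arcs. For each of them, put $M_J=1+N^{-2}\sup_J|w'|^2$. The supremum of a function on an arc is at most its average plus its total variation there. Therefore
$$\sum_J\sup_J|w'|^2\le N\|w'\|^2+4\pi\|w'\|\|w''\|\lesssim N^3,$$
and $\sum_JM_J\lesssim N$.

Suppose $J$ contains a point where $p<\delta$. Next to that point, $J$ contains a subarc of length $N^{-1}\sqrt{\delta/M_J}$ on which $|w|\le2\sqrt\delta$. There $p+s\le5\delta$. Since $\nu\ge\gamma m$,
$$\mu(J)\gtrsim\frac{\gamma}{N\sqrt{\delta M_J}}. \tag{19}$$
By (18), $M_J\gtrsim\gamma^2/\delta$. So at most $O(N\delta/\gamma^2)$ of the arcs meet $\{p<\delta\}$. By (18) again, every translate of this set has $|\Xi|$-measure $O(\delta/\gamma^2)$.

*Conclusion.* Apply Proposition 3 with $M=O(1)$, $\epsilon=\sqrt\eta$ and $\kappa=\delta/\gamma^2$. Here $\kappa+\epsilon/\delta=2\eta^{1/4}/\gamma$ and $\|p\|_\infty\le2(N+1)$. This proves (16).

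In the setting of Theorem 1, (5) shows that $w$ is $\eta$-stationary for $F_0$. Finally,
$$\int\log\frac qp\,d\nu\le\int\frac qp\,d\nu-1=-L(q),$$
and (16) applies. ∎

### B. Theorem 2

Taking $Q=I$ in Proposition 1 shows that $\tau$ has mass
$$rL(1)+2\int p\,d\rho+\frac{r\eta}2\lesssim B^2 .$$
Hence $|\Xi|$ has mass $O(B^2)$, and the right side of (7) is $O(B^2\sqrt\eta)$. Apply Proposition 3 with $M=O(B^2)$, $\epsilon=\sqrt\eta$, $\delta=1/B$, $\kappa=0$ and $h=p-q$. The result follows from $g(p)-g(q)\le L(p-q)$. ∎

## Appendix E. Proof of Corollary 1

We use the following theorem from [4]. Let $F$ be bounded below, with $\ell_1$-Lipschitz gradient and $\ell_2$-Lipschitz Hessian. For $\xi>0$, gradient descent with a suitable step size and suitable added Gaussian noise visits a point with
$$\|\nabla F\|\le\xi,\qquad \nabla^2F\succeq-\sqrt{\ell_2\xi}\,I,$$
with probability at least $1-\zeta$, within $\tilde O(\ell_1(F(w^0)-\inf F)/\xi^2)$ steps. The hidden factor is polylogarithmic in the parameters, the dimension and $1/\zeta$.

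The derivatives of order $j=2,3$ of $y\mapsto\log(|y|^2+s)$ are $O(s^{-j/2})$ on all of $\mathbb R^3$. Since $\|v\|_\infty\le\sqrt{N+1}\,\|v\|$, we may take $\ell_1=O(N/s)$ and $\ell_2=O((N/s)^{3/2})$. Moreover,
$$F_s\ge-\log(N+1),\qquad F_s(w^0)\le\|w^0\|^2+\log(1/s).$$
With $\xi=\min\{\eta,\eta^2/\ell_2\}$, the algorithm therefore visits an $\eta$-stationary point in polynomially many steps.

In Appendix D, the condition $\nu\ge\gamma m$ was used only in (19), on arcs of length $\gtrsim\sqrt\delta\,N^{-3/2}$. Here $\delta=s$. By the choice of $K$, every such arc $J$ has length at least $2\pi/K$, so $m_K(J)\ge m(J)/2$ and $\nu(J)\ge\gamma m(J)$. Thus (16) holds at the stationary iterate.

Write $F_s=g(p)$. By convexity, that iterate satisfies $g(p)-g(q)\le\eta+|L(q)|$. For every FBM density $q$, this is at most $\varepsilon/4$ when $c$ is small, by (16) and $\|q\|_\infty\le N+1$. The same bound on $g(p)-g(q)$ then holds for the iterate with the smallest loss.

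It remains to remove the smoothing. Put $\beta=2\gamma\le1/2$ and $\mathcal E(q)=-\int\log q\,d\nu_0$. Let $q_*$ minimize $\mathcal E$ over FBM densities, and take $q=(1-\beta)q_*+\beta$. Then
$$g(q)\le1+(1-\beta)\mathcal E(q_*)+h_2(\beta),$$
where $h_2(\beta)\le2\sqrt\beta$ is the binary entropy in nats.

Since $K>2N$, we have $\int\hat p\,dm_K=1$, as in [2, Proposition 1]. Jensen's inequality gives $\int\log\hat p\,dm_K\le0$. Hence
$$g(p)=c_0-\log(c_0+s)-\int\log\hat p\,d\nu\ge1-s+(1-\beta)\mathcal E(\hat p).$$
It follows that $\mathcal E(\hat p)-\mathcal E(q_*)\le2(\varepsilon/4+s+2\sqrt\beta)\le\varepsilon$. ∎

## Appendix F. Proof of Theorem 3

*Construction.* Let $N=2n$ with $n\ge2$. Write $\sqrt{1+z/4}=\sum_{k\ge0}b_kz^k$. Then $b_0=1$, $b_2=-1/128$, and $|b_k|\le4^{-k}/2$ for $k\ge1$. Put
$$A=\sum_{k=0}^nb_kz^k,\quad f=|A|^2,\quad Z=\int f\,dm,\quad \omega=\cos((N+2)\theta),\quad \lambda=\tfrac1{20}.$$
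Let $\|\cdot\|_{\mathrm W}$ be the sum of the absolute values of the Fourier coefficients. This norm is submultiplicative, and we obtain
$$\|A-1\|_{\mathrm W}\le\tfrac16,\qquad \|f-1\|_{\mathrm W}\le\tfrac{13}{36},\qquad \|1/f-1\|_{\mathrm W}\le\tfrac{13}{23}.$$
Let $P_N$ be the orthogonal projection onto $\mathcal T_N$. By a Neumann series, the equation
$$P_N(h/f)=\lambda P_N(\omega f) \tag{20}$$
has a solution $h\in\mathcal T_N$ with $\|h\|_{\mathrm W}\le\frac{23}{10}\cdot\frac{49}{36}\lambda<\frac16$. The polynomial $f$ has degree at most $n$, so pairing (20) with $f$ gives $\int h\,dm=\lambda\int\omega f^2dm=0$. Define
$$w=(\Re A,\Im A)/\sqrt Z,\qquad p=f/Z,\qquad p_*=(f+h)/Z .$$
Since $1\le Z\le61/60$, both $p$ and $p_*$ are FBM densities with values in $[1/3,2]$.

*The gap.* By (20), the $N$th Fourier coefficient of $h/f$ is $\lambda\hat f(2)/2$. Here
$$|\hat f(2)|=\Big|\sum_{k=0}^{n-2}b_kb_{k+2}\Big|\ge\frac1{128}-\frac1{960}>0 .$$
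So $\|p_*-p\|_1$ is at least an absolute constant. By Pinsker's inequality, so is $D_{KL}(p_*\|p)$.

*Stationarity.* We have $\|A^2-(1+z/4)\|_\infty=O(2^{-N})$. For any complex trigonometric polynomial $k$ of degree at most $N$, the product $(1+\bar z/4)k$ is orthogonal to $\omega$. Hence
$$\int\omega\bar A^2k\,dm=O(2^{-N})\|k\|_1. \tag{21}$$
For the loss $F_0$, equation (20) gives $L(k)=-\lambda\int\omega fk\,dm$ on $\mathcal T_N$.

Identify a direction $v$ with $V=v_1+iv_2$, which has degree at most $n$. Then $w\cdot v=\Re(\bar AV)/\sqrt Z$. Taking $k=AV$ in (21) gives $\nabla F_0[v]=O(2^{-N})\|v\|$.

Next, use the identity $f|V|^2=2(\Re\bar AV)^2-\Re(\bar A^2V^2)$, and take $k=V^2$ in (21). Formula (2) becomes
$$\nabla^2F_0[v,v]=4\int(\Re\bar AV)^2\Big(\frac{f+h}{f^2}-\lambda\omega\Big)dm+O(2^{-N})\|v\|^2 .$$
Since $(f+h)/f^2\ge1/4$, the integral is non-negative. Thus $w$ is $O(2^{-N})$-stationary for $F_0$.

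By (5), $\mathcal L$ has the same gradient, and the same Hessian on $w^\perp$. Scale invariance gives $\nabla^2\mathcal L[w,\cdot]=-\nabla\mathcal L$, which bounds the remaining entries. This proves part 1.

For least squares, take $w=(\Re A,\Im A)$ and the target $f+\lambda P_N(\omega f)$. The functional $L$ is unchanged, and the computation applies with $1$ in place of $(f+h)/f^2$.

*Gradient descent.* On a ball of radius $6c/\sqrt N$ about $w$, the sum of squares stays bounded above and below by positive constants. There $\nabla\mathcal L$ and $\nabla^2\mathcal L$ have norm $O(1)$. The Hessian is $O(\sqrt N)$-Lipschitz, because $\int|v|^3dm\le\sqrt{N+1}\,\|v\|^3$.

Put $\kappa=C_1\sqrt N\delta$ with a large absolute $C_1$. Within distance $6\delta$ of $w$, the eigenvalues of the Hessian lie in $[-\kappa,1/\alpha]$. Since $\delta^2\ge2^{-N}$, we also have $\|\nabla\mathcal L(w)\|\le\kappa\delta$. As long as the distance $d_j$ of the $j$th iterate from $w$ is at most $6\delta$,
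$$d_{j+1}\le(1+\alpha\kappa)d_j+\alpha\kappa\delta .$$
By induction, $d_j+\delta\le2\delta(1+\alpha\kappa)^j<6\delta$ for $j\le1/(\alpha\kappa)$. During these steps, the loss changes by $O(N^{-1/2})$. This proves part 2 for large $N$. ∎

## Appendix G. Proof of Theorem 4

In this proof, constants may depend on $N$ and $r$. Put $y=\tan(\theta/2)$. The elements of $\mathcal R_N$ are the products of $\cos^N(\theta/2)$ with real polynomials in $y$ of degree at most $N$. For small $t>0$ and $0\le j<r$, define $w$ and write a general direction $v$ as
$$w_j=\cos^N(\theta/2)\,t^jy^{N-j},\qquad v_j=\cos^N(\theta/2)\sum_{k=0}^Nv_{jk}y^k .$$
The coefficient of $y^{N-j}$ in $(w\cdot v)/\cos^{2N}(\theta/2)$ is
$$t^j\Big(v_{j0}+\sum_{k=1}^{r-1-j}t^kv_{j+k,k}\Big).$$
By equivalence of norms in finite dimensions,
$$|v(0)|^2\le C_1t^{2-2r}\|w\cdot v\|^2+C\sum_j\sum_{k\ge1}t^{2k}v_{jk}^2 .$$

Let $\mu$ be the probability measure on the circle under which $y$ is uniform on $[-Dt,Dt]$, where $D\ge1$ and $Dt\le1$. Rescaling this interval and using equivalence of norms again gives
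$$\sum_{j,k}(Dt)^{2k}v_{jk}^2\le C\int|v|^2d\mu .$$
For a sufficiently large constant $D$, we therefore have
$$|v(0)|^2\le C_1t^{2-2r}\|w\cdot v\|^2+\tfrac12\int|v|^2d\mu. \tag{22}$$

Define the functional
$$L(k)=C_1^{-1}t^{2r-2}\Big(\tfrac12\int k\,d\mu-k(0)\Big).$$
Let $l\in\mathcal T_N$ represent $L$ in $L^2(m)$, and put $p_*=p-l$. As $t\to0$, the polynomial $-C_1t^{2-2r}l$ converges uniformly to half the Dirichlet kernel. So $l<0$ on a fixed neighborhood of $0$. Outside that neighborhood, $p\ge\sin^{2N}(\theta/2)$ is bounded below, while $l\to0$. Hence $p_*>0$ for small $t$, and $\min F=0$.

The gradient of $\frac12\|p-p_*\|^2$ with respect to $p$ is $L$. By (22), $L(|v|^2)\ge-\|w\cdot v\|^2$, so (2) gives $\nabla^2F(w)\succeq0$. On the support of $\mu$, we have $|w|=O(t^N)$, so $\|\nabla F(w)\|=O(t^{N+2r-2})$. On the other hand,
$$F(w)=\tfrac12\|l\|^2\ge\tfrac12L(1)^2\ge c\,t^{4r-4}.$$
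Taking $t$ to be a small constant multiple of $\eta^{1/(N+2r-2)}$ proves the theorem. ∎
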